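# A Simple Proof of the Closed-Form Solution for Non-Parametric Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SimpleNPKL algorithms of Zhuang, Tsang, and Hoi (2011) rest on one result: a *closed-form* maximizer of $\operatorname{tr}\mathbf{AK}$ over positive semi-definite matrices $\mathbf K$ with $\operatorname{tr}\mathbf K^p\le B$. The difficulty is that $\mathbf K$ need not commute with $\mathbf A$. Existing proofs meet it with optimality conditions, with a trace inequality, or with a double sum over the eigenvectors of both matrices. We give a proof that needs only the maximum of a function of one variable and the fact that a symmetric matrix with nonnegative eigenvalues is positive semi-definite. A single one-line inequality then covers $p>1$, $p=1$ and the penalized formulation, and it yields uniqueness for $p>1$. We also settle the degenerate cases in which the published formulas are undefined or incorrect.

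**Keywords:** non-parametric kernel learning, semi-definite programming, closed-form solution, trace inequalities

## 1. Introduction

*Non-Parametric Kernel Learning* (NPKL) treats an entire kernel matrix as the unknown, which leads to expensive semi-definite programs. Zhuang et al. (2011) showed that with a linear loss and a bound on $\operatorname{tr}\mathbf K^p$, one eigen-decomposition gives the optimal kernel. This is their Proposition 1, the key result of their paper. It also supplies the inner step of their algorithms for other losses and for data embedding.

Their proof derives from the Karush-Kuhn-Tucker (KKT) conditions that an optimal kernel shares its eigenvectors with the data matrix $\mathbf A$, and then applies Hölder's inequality. Shorter proofs follow from the literature on trace inequalities. The shortest that we know of expand $\operatorname{tr}\mathbf{AK}$ in two eigenbases and apply a scalar inequality to the resulting double sum.

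Our observation is that each eigenvector of $\mathbf A$ can be treated separately. On such a vector $\mathbf A$ acts as a number, so only one matrix remains and the question of commutation does not arise. The contributions are:

1. We prove the closed-form solution for all real $p\ge1$ with one inequality. The proof uses no KKT conditions, no Hölder or Jensen inequality, no trace inequality, and no double sum.

2. We obtain from the same inequality the uniqueness of the solution for $p>1$, and the penalized version (Proposition 2 of Zhuang et al., 2011).

3. We complete the result when $\mathbf A$ has no positive eigenvalue, where the published statement needs a correction.

Section 2 fixes notation and reviews earlier proofs, and Section 3 recalls the problem. Section 4 contains our proof. Section 5 compares it with the earlier ones, and Section 6 concludes.

## 2. Background Review and Related Work

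This section collects the notation and describes the known routes to the result. Only Section 2.1 is used in our proofs.

### 2.1 Notations

Matrices are real and of size $N\times N$, and a prime denotes the transpose.

- For symmetric matrices, $\mathbf X\preceq\mathbf Y$ means $\mathbf u'\mathbf X\mathbf u\le\mathbf u'\mathbf Y\mathbf u$ for all $\mathbf u$.
- We write $\mathbf A=\sum_i\sigma_i\mathbf u_i\mathbf u_i'$, where $\mathbf u_1,\dots,\mathbf u_N$ are orthonormal, and $\sigma_{\max}=\max_i\sigma_i$.
- We put $\sigma_i^+=\max(0,\sigma_i)$ and $\mathbf A_+=\sum_i\sigma_i^+\mathbf u_i\mathbf u_i'$.
- $\mathbf A_1$ is the average of the matrices $\mathbf u_i\mathbf u_i'$ with $\sigma_i=\sigma_{\max}$.
- For $\mathbf K=\mathbf Q\operatorname{diag}(\mu_j)\mathbf Q'\succeq\mathbf 0$ with $\mathbf Q$ orthogonal, $f(\mathbf K)=\mathbf Q\operatorname{diag}(f(\mu_j))\mathbf Q'$. In particular, this defines $\mathbf K^p$.

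Since $c\mathbf I-f(\mathbf K)=\mathbf Q\operatorname{diag}(c-f(\mu_j))\mathbf Q'$, we have
$$
f\le c\ \text{ on }[0,\infty)\quad\Longrightarrow\quad f(\mathbf K)\preceq c\,\mathbf I. \tag{1}
$$

### 2.2 Proof by Optimality Conditions

Zhuang et al. (2011) introduce a scalar and a matrix multiplier and differentiate the Lagrangian with respect to $\mathbf K$. Complementary slackness shows that $\mathbf K$ commutes with the matrix multiplier, so both can be diagonalized together with $\mathbf A$. The remaining vector problem is solved by the equality case of Hölder's inequality for $p>1$, and as a linear program for $p=1$.

### 2.3 Proofs by Trace Inequalities

With $1/p+1/q=1$, the result also follows by checking that the closed form attains the bound
$$
\operatorname{tr}\mathbf{AK}\le\operatorname{tr}\mathbf A_+\mathbf K\le(\operatorname{tr}\mathbf A_+^q)^{1/q}(\operatorname{tr}\mathbf K^p)^{1/p}.
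$$
The second step is the *matrix Hölder inequality*, which contains the whole difficulty. It is commonly deduced from von Neumann's trace inequality and the scalar Hölder inequality (see Bourin and Zhang, 2026, Proposition 3.12). One can replace von Neumann's inequality by that of Peierls, $\sum_i(\mathbf u_i'\mathbf K\mathbf u_i)^p\le\operatorname{tr}\mathbf K^p$, which comes from Jensen's inequality (see Carlen, 2010).

### 2.4 Proofs by Expansion in Two Eigenbases

The closest earlier work uses orthonormal eigenvectors $\mathbf v_j$ of $\mathbf K$ and the identities
$$
\operatorname{tr}\mathbf A_+\mathbf K=\sum_{i,j}\sigma_i^+\mu_jW_{ij},\qquad W_{ij}=(\mathbf u_i'\mathbf v_j)^2,\qquad\sum_iW_{ij}=\sum_jW_{ij}=1 .
$$
Baumgartner (2011, Theorem 2) obtains a very short proof of the matrix Hölder inequality by applying the weighted scalar Hölder inequality to this sum. The same argument appears in Park (2015). Applying Young's inequality to each term instead gives an instance of the *generalized Klein inequality* (Petz, 1994; Tropp, 2015, Proposition 8.3.5), which also suffices after rescaling.

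## 3. The SimpleNPKL Problem

Let $\mathbf L\succeq\mathbf 0$ be a graph Laplacian, let the symmetric matrix $\mathbf T$ record must-link and cannot-link pairs by entries $\pm1$, and let $C>0$. With $\mathbf A=C\mathbf T-\mathbf L$, SimpleNPKL with linear loss is
$$
\max_{\mathbf K}\ \operatorname{tr}\mathbf{AK}\quad:\quad\mathbf K\succeq\mathbf 0,\ \ \operatorname{tr}\mathbf K^p\le B, \tag{2}
$$
where $B>0$ and $p\ge1$. Other losses lead to the same problem with a different $\mathbf A$ at each iteration. From now on $\mathbf A$ is an arbitrary symmetric matrix.

## 4. A Simple Proof of the Closed-Form Solution

We first solve (2), then its penalized version, and finally the degenerate cases.

### 4.1 Regularization in the Constraint

**Proposition 1** *If $p>1$ and $\sigma_{\max}>0$, the unique optimal solution of (2) is*
$$
\mathbf K^*=\left(\frac{B}{\operatorname{tr}\mathbf A_+^{p/(p-1)}}\right)^{1/p}\mathbf A_+^{1/(p-1)}. \tag{3}
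$$
*If $p=1$ and $\sigma_{\max}\ge0$, then $\mathbf K^*=B\mathbf A_1$ is an optimal solution.*

The conditions on $\sigma_{\max}$ are absent from the original statement. They exclude exactly the cases where it is undefined or false, and Section 4.3 solves those cases.

**Proof** In both cases $\mathbf K^*=\sum_i\lambda_i\mathbf u_i\mathbf u_i'$ with $\lambda_i\ge0$ and $\sum_i\lambda_i^p=B$, so $\mathbf K^*$ is feasible. There is a constant $G\ge0$ such that each $\lambda_i$ maximizes
$$
f_i(t)=\sigma_it-\frac Gp\,t^p\qquad(t\ge0).
$$

- For $p>1$, formula (3) says that $\lambda_i=(\sigma_i^+/G)^{1/(p-1)}$ for a constant $G>0$. The derivative $\sigma_i-Gt^{p-1}$ is positive for $0<t<\lambda_i$ and negative for $t>\lambda_i$, so $\lambda_i$ is the only maximizer.
- For $p=1$, take $G=\sigma_{\max}$. Then $f_i(t)=(\sigma_i-\sigma_{\max})t\le0=f_i(\lambda_i)$.

By (1), every $\mathbf K\succeq\mathbf 0$ satisfies $f_i(\mathbf K)\preceq f_i(\lambda_i)\mathbf I$. Computing traces in the basis $\mathbf u_i$, and using $\mathbf u_i'\mathbf A=\sigma_i\mathbf u_i'$, we get
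$$
\boxed{\ \operatorname{tr}\mathbf{AK}-\frac Gp\operatorname{tr}\mathbf K^p=\sum_i\mathbf u_i'f_i(\mathbf K)\mathbf u_i\ \le\ \sum_if_i(\lambda_i)=\operatorname{tr}\mathbf{AK}^*-\frac Gp\operatorname{tr}(\mathbf K^*)^p.\ } \tag{4}
$$
If $\mathbf K$ is feasible, then $\operatorname{tr}\mathbf K^p\le B=\operatorname{tr}(\mathbf K^*)^p$, and so $\operatorname{tr}\mathbf{AK}\le\operatorname{tr}\mathbf{AK}^*$. This proves optimality.

For uniqueness, let $p>1$. An optimal $\mathbf K$ gives equality in (4), hence in each of its $N$ terms. So $\mathbf u_i$ lies in the null space of the positive semi-definite matrix $f_i(\lambda_i)\mathbf I-f_i(\mathbf K)$. This is also the null space of $\lambda_i\mathbf I-\mathbf K$, because $f_i(t)=f_i(\lambda_i)$ only at $t=\lambda_i$. Thus $\mathbf K\mathbf u_i=\lambda_i\mathbf u_i$ for all $i$, that is, $\mathbf K=\mathbf K^*$. ■

### 4.2 Regularization in the Objective

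The second closed form of Zhuang et al. (2011) requires no further work.

**Proposition 2** *For any symmetric $\mathbf A$, any $G>0$ and any $p>1$, the unique optimal solution of*
$$
\max_{\mathbf K}\ \operatorname{tr}\mathbf{AK}-\frac Gp\operatorname{tr}\mathbf K^p\quad:\quad\mathbf K\succeq\mathbf 0
$$
*is $\mathbf K^*=(\mathbf A_+/G)^{1/(p-1)}$.*

**Proof** This is (4) together with its equality case. For $p>1$, both were derived using only $G>0$ and $\lambda_i=(\sigma_i^+/G)^{1/(p-1)}$. ■

### 4.3 Degenerate Cases

If $\sigma_{\max}\le0$, formula (3) divides by zero. If $\sigma_{\max}<0$, the matrix $B\mathbf A_1$ has objective value $B\sigma_{\max}<0$ and is therefore worse than $\mathbf K=\mathbf 0$. The next proposition gives the correct answer.

**Proposition 3** *If $\sigma_{\max}\le0$ and $p\ge1$, the optimal solutions of (2) are the feasible $\mathbf K$ with $\mathbf{KA}=\mathbf 0$. In particular, $\mathbf K=\mathbf 0$ is optimal.*

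**Proof** Every term of $\operatorname{tr}\mathbf{AK}=\sum_i\sigma_i\mathbf u_i'\mathbf K\mathbf u_i$ is nonpositive. Since $\mathbf K\succeq\mathbf 0$, the sum vanishes exactly when $\sigma_i\mathbf K\mathbf u_i=\mathbf 0$ for all $i$, that is, when $\mathbf{KA}=\mathbf 0$. ■

This case can occur in Algorithm 1 of Zhuang et al. (2011): if all dual variables are zero, then $\mathbf A=-\mathbf L\preceq\mathbf 0$. Propositions 1 and 3 together solve (2) for every symmetric $\mathbf A$, every $B>0$ and every $p\ge1$.

## 5. Comparisons with Existing Proofs

Table 1 lists what each proof needs when it is written out in full.

| Proof | Matrix step | Scalar step |
|---|---|---|
| Zhuang et al. (2011) | KKT conditions, derivative of $\operatorname{tr}\mathbf K^p$, simultaneous diagonalization | Hölder |
| Via von Neumann | von Neumann's trace inequality | Hölder |
| Via Peierls | Jensen's inequality for quadratic forms | Hölder |
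| Via Baumgartner (2011) | Reduction to $\mathbf A_+$, double expansion, row and column sums of $W_{ij}$ | Weighted Hölder |
| Via Klein | Double expansion, row and column sums of $W_{ij}$ | Young |
| Section 4.1 | The one-matrix fact (1) | Maximum of $f_i$ |

Table 1: Ingredients of the proofs of Proposition 1.

Our scalar step is Young's inequality in its variational form. The usual proof of Hölder's inequality starts from this step, so it is already implicit in the first four rows. Our matrix step concerns $\mathbf K$ alone and is immediate from the definition of $f(\mathbf K)$. Negative eigenvalues of $\mathbf A$ need no preliminary reduction. There is also no separate check that an upper bound is attained, because the right side of (4) is already the value at $\mathbf K^*$.

The nearest relative of our proof is the Klein argument. Expanding each $\mathbf u_i$ in (4) in an eigenbasis of $\mathbf K$ would recover its double sum, and our proof shortens that argument by showing that the expansion is unnecessary.

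Inequality (4) itself is known. It is the Fenchel-Young inequality for a trace function (see Lewis, 1996). The individual devices are also classical:

- Taking a trace in the eigenbasis of one matrix is standard in proofs of the Peierls and Klein inequalities (see Carlen, 2010).
- Substituting a matrix into a scalar inequality, with the other variable held fixed, is familiar from operator versions of Jensen's inequality (Mond and Pečarić, 1993).
- Passing from a penalized maximum to a constrained one is the argument of Everett (1963). For $p>1$, the matching value of $G$ was noted by Zhuang et al. (2011) after their Proposition 2.

We claim only the arrangement of these devices into the proof of Section 4, which we have not seen elsewhere.

## 6. Conclusion

We proved the closed-form solution behind SimpleNPKL by bounding one quadratic form for each eigenvector of $\mathbf A$. The same inequality handles the constrained problem for all $p\ge1$, the penalized problem, and uniqueness for $p>1$. The remaining case $\mathbf A\preceq\mathbf 0$ is solved by the zero kernel, and an implementation should test for it before normalizing in (3).

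## References

B. Baumgartner. An inequality for the trace of matrix products, using absolute values. arXiv:1106.6189, 2011.

J.-C. Bourin and T. Zhang. Matrix triangle inequalities: past, present, and future. arXiv:2610.30538, 2026.

E. A. Carlen. Trace inequalities and quantum entropy: an introductory course. In *Entropy and the Quantum*, Contemporary Mathematics 529, pages 73–140, 2010.

H. Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

A. S. Lewis. Convex analysis on the Hermitian matrices. *SIAM Journal on Optimization*, 6(1):164–177, 1996.

B. Mond and J. E. Pečarić. Convex inequalities in Hilbert space. *Houston Journal of Mathematics*, 19:405–420, 1993.

S. Park. Solution to Problem 2015-24, Hölder inequality for matrices. KAIST Math Problem of the Week, 2015.

D. Petz. A survey of certain trace inequalities. *Banach Center Publications*, 30:287–298, 1994.

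J. A. Tropp. An introduction to matrix concentration inequalities. arXiv:1501.01571, 2015.

J. Zhuang, I. W. Tsang, and S. C. H. Hoi. A family of simple non-parametric kernel learning algorithms. *Journal of Machine Learning Research*, 12:1313–1347, 2011.
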